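# A Short Proof of the Minimax Rate for Estimating the Fisher Information of a Smoothed Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotekal (2025) determined the minimax rate for estimating the Fisher information of $f*\varphi_t$ from a sample of a compactly supported, $\alpha$-Hölder density $f$, where $\varphi_t$ is the $N(0,t)$ density and $t$ is sufficiently small or sufficiently large. We give a short, self-contained proof of this theorem, including the optimality of plug-in estimation. Writing the Fisher integrand as a maximum of linear functions gives a Lipschitz inequality for the upper bound and convexity for the lower bound, so the functional never has to be expanded. The proof works for every $t>0$, which also establishes the lower bound conjectured in that paper for intermediate noise levels.

## 1. Introduction

Information functionals of Gaussian-smoothed distributions arise in the study of noisy channels (Guo et al., 2005), in entropy estimation (Goldfeld et al., 2020), and in finite-sample location estimation (Gupta et al., 2023). This article concerns the smoothed Fisher information

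$$
\mathcal I_t(f)=\int_{-\infty}^{\infty}\frac{(f*\varphi_t)'(x)^2}{(f*\varphi_t)(x)}\,dx,\qquad \varphi_t(x)=\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}},
$$

which is to be estimated from independent observations $\mu_1,\dots,\mu_n\sim f$. For Hölder densities on $[-1,1]$ that are bounded away from zero, Kotekal (2025) found the minimax rate outside a window $c<t<C$ and showed that truncated plug-in estimators attain it.

That proof applies Taylor's theorem to the integrand $v^2/u$. It bounds eleven remainder integrals across three noise regimes, using two-sided Gaussian tail estimates and Hermite series. We start instead from the identity

$$
\frac{v^2}{u}=\max_{a\in\mathbb R}\,(2av-a^2u),\qquad u>0, \tag{1}
$$

in which the maximum is attained at $a=v/u$. The right side has no denominator, so small values of the smoothed density cause no difficulty in the upper bound. It is also convex in $(u,v)$, so the lower bound needs no remainder estimate.

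### 1.1. Related work

The closest work is Kotekal (2025), which contains the only earlier proof known to us. We keep its three regimes, its use of the empirical measure and of a kernel estimator, and its integration by parts formula for $(f*\varphi_t)'$. We also keep its idea of perturbing the uniform density near the endpoints when $t$ is small. The one-sided kernel estimator below appears in Dou et al. (2024), who also introduced the device of tuning the width of a perturbation separately from its height. No result of either paper is assumed.

Cao et al. (2020, Theorem 4) clip the estimated score at a known envelope and bound the error by integrals of the envelope and its square. Our estimator for $t\le1$ is a variational version of that idea. The sharp dependence on $t$ comes from an envelope adapted to the endpoints of the support.

The variational description of Fisher information is due to Huber (see Huber, 1981, Chapter 4). Its convexity (Cohen, 1968) and its relation to the Bayes risk (Brown, 1971) are classical.

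Our lower bounds borrow two ideas from the theory of estimating a bounded normal mean. Bickel (1981) showed that at small noise the approximately least favorable prior tapers to zero at the endpoints. Analyticity of the risk function is the classical reason that least favorable priors are discrete (Ghosh, 1964; see also Casella & Strawderman, 1981, and Dytso et al., 2018). Both facts show that the uniform density does not minimize $\mathcal I_t$. We use convexity to turn this observation into sharp two-point bounds.

### 1.2. Main contribution

Fix $\alpha\ge1$ and put $\ell=\lfloor\alpha\rfloor$. As in Kotekal (2025), let $\mathcal F_\alpha$ consist of the probability densities $f$ supported on $[-1,1]$ that satisfy $c_d\le f\le C_d$ there, are $\ell$ times differentiable on $(-1,1)$, and obey

$$
|f^{(j)}(\mu)|\le L\quad(0\le j<\ell),\qquad |f^{(\ell)}(\mu)-f^{(\ell)}(\mu')|\le L|\mu-\mu'|^{\alpha-\ell}
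$$

for $\mu,\mu'\in(-1,1)$. Here $c_d>0$. We assume $c_d<\frac12<C_d\wedge L$, since otherwise the class contains at most the uniform distribution.

The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $z_+=z\vee0$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(\alpha,L,c_d,C_d)$ unless stated otherwise.

**Theorem 1.1.** *For all $n\ge1$ and all $t>0$,*

$$
\mathcal R_n(t):=\inf_{\widehat{\mathcal I}_t}\sup_{f\in\mathcal F_\alpha}E\big|\widehat{\mathcal I}_t-\mathcal I_t(f)\big|\;\asymp\;\frac1{\sqrt n\,t^2}\wedge\frac1{\sqrt n\,t^{3/4}}\wedge\frac{n^{-\frac{\alpha}{2\alpha+1}}}{\sqrt t}, \tag{2}
$$

*and the rate is attained by plug-in estimators.*

*Remark* 1.2. For $t\le c$ and $t\ge C$, this is the main result, display (4), of Kotekal (2025). The lower bound for $c<t<C$ is conjectured in Remark 1.5 there. It requires no separate argument here.

*Remark* 1.3. Our estimators differ slightly from the original ones, and for $t\ge1$ ours uses no truncation. Appendix C shows that the same proofs give the risk bounds for the original estimators.

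*Remark* 1.4. The right side of (2) has integral at most $5/\sqrt n$ over $t\in(0,\infty)$. This is the property from which Kotekal (2025, Section 4) derives parametric rates for mutual information and entropy, so those applications carry over.

## 2. Minimax upper bound

Throughout, $P_n$ is the empirical measure, and we apply $\mathcal I_t$ to probability measures as well as to densities. We write

$$
p=f*\varphi_t,\qquad \sigma=\sqrt t,\qquad h=n^{-1/(2\alpha+1)}.
$$

Since $h^\alpha=(nh)^{-1/2}$, the right side of (2) equals

$$
\frac1{\sigma\sqrt{n(\sigma\vee h)}}\quad\text{if }t\le1,\qquad\qquad \frac1{\sqrt n\,t^2}\quad\text{if }t\ge1.
$$

### 2.1. High and low noise regimes

Let $t\le1$. For $b\ge0$ and $(u,v)\in\mathbb R^2$, define

$$
\Upsilon_b(u,v)=\max_{|a|\le b}\,(2av-a^2u).
$$

By (1), this equals $v^2/u$ whenever $u>0$ and $|v|\le bu$. Fix any constant $A\ge3L/c_d$ and set

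$$
z=z(x)=\frac{|x|-1}{\sigma},\qquad B(x)=A\Big(1+\frac{e^{z}}{\sigma}\Big).
$$

Lemma A.1 shows that $B$ bounds the true score $|p'/p|$.

In the high noise regime $h<\sigma\le1$, take $\widehat p=P_n*\varphi_t$. In the low noise regime $\sigma\le h$, take $\widehat p=\hat f*\varphi_t$, where

$$
\hat f(\mu)=\frac1{nh}\sum_{i=1}^nK\Big(\pm\frac{\mu_i-\mu}{h}\Big)\mathbb 1_{\{|\mu|<1\}}.
$$

The sign is $+$ for $\mu\le0$ and $-$ for $\mu>0$. The kernel $K$ vanishes outside $[0,1]$. On $[0,1]$ it is the polynomial of degree at most $\ell$ with $\int_0^1v^jK(v)\,dv=\mathbb 1_{\{j=0\}}$ for $0\le j\le\ell$, which exists because the Gram matrix of the monomials is invertible.

**Theorem 2.1.** *For $t\le1$, the estimator $\widehat{\mathcal I}_t=\int\Upsilon_{B(x)}(\widehat p(x),\widehat p\,'(x))\,dx$ satisfies*

$$
\sup_{f\in\mathcal F_\alpha}E\big|\widehat{\mathcal I}_t-\mathcal I_t(f)\big|\lesssim\frac1{\sigma\sqrt{n(\sigma\vee h)}}.
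$$

### 2.2. Very high noise regime

For $t\ge1$ we plug in the empirical measure without modification.

**Theorem 2.2.** *For every $t>0$ and every density $f$ supported on $[-1,1]$,*

$$
E\big|\mathcal I_t(P_n)-\mathcal I_t(f)\big|\le\frac{4(1+t^{-1/2})}{\sqrt n\,t^2}.
$$

Theorems 2.1 and 2.2 give the upper bound in (2). They are proved in Appendix A.

## 3. Minimax lower bound

Both lower bounds compare the uniform density $f_0=\frac12\mathbb 1_{[-1,1]}$ with one alternative.

**Theorem 3.1.** *There is a universal constant $t_0\in(0,1)$ such that, for $t\le t_0$,*

$$
\mathcal R_n(t)\gtrsim\frac1{\sigma\sqrt{n(\sigma\vee h)}}.
$$

For the construction, fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. For $0<\rho\le1$, define the tapered density

$$
k(\mu)=\frac1\kappa\,\theta\Big(\frac{1-|\mu|}{\rho}\Big)^2, \tag{3}
$$

where $\kappa\in[2-\rho,2]$ is the normalizing constant. The alternative is $f_0+\epsilon(f_0-k)$.

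**Theorem 3.2.** *For every $c>0$ and all $t\ge c$,*

$$
\mathcal R_n(t)\gtrsim\frac1{\sqrt n\,t^2},
$$

*where the implicit constant may also depend on $c$.*

Here the perturbation is a centered risk function. For $\gamma\ge0$, let

$$
m_\gamma(y)=\frac{\int_{-1}^1\nu\,\varphi_1(y-\gamma\nu)\,d\nu}{\int_{-1}^1\varphi_1(y-\gamma\nu)\,d\nu},\qquad R_\gamma(\mu)=\int(\mu-m_\gamma(y))^2\varphi_1(y-\gamma\mu)\,dy. \tag{4}
$$

Thus $m_\gamma$ is the Bayes estimator of $\mu\sim f_0$ from one $N(\gamma\mu,1)$ observation, and $R_\gamma$ is its risk. The alternative is $f_0+\epsilon g_\gamma$, with $\gamma=t^{-1/2}$ and

$$
g_\gamma=\Big(\int R_\gamma f_0-R_\gamma\Big)\mathbb 1_{[-1,1]}. \tag{5}
$$

Theorem 3.1 and Theorem 3.2 with $c=t_0$ give the lower bound in (2) for all $t>0$. They are proved in Appendix B.

## 4. Proof ideas

The proofs rest on three consequences of (1), each verified in the appendices.

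### 4.1. Upper bound: stability of a maximum

A maximum of linear functions with bounded coefficients is Lipschitz.

**Proposition 4.1.** *For all real $u,v,\tilde u,\tilde v$,*

$$
|\Upsilon_b(\tilde u,\tilde v)-\Upsilon_b(u,v)|\le2b|\tilde v-v|+b^2|\tilde u-u|.
$$

This reduces Theorem 2.1 to the pointwise errors of two linear estimators. For large $t$, the same reasoning applies after a change of variable in (1), which gives Brown's identity.

**Proposition 4.2.** *For a probability measure $P$ on $[-1,1]$,*

$$
\mathcal I_t(P)=\frac1t-\frac{M_t(P)}{t^2},\qquad M_t(P):=\int\min_{m\in\mathbb R}\Big[\int(\mu-m)^2\varphi_t(x-\mu)\,P(d\mu)\Big]dx.
$$

*The minimum is attained at the posterior mean, which lies in $[-1,1]$.*

### 4.2. Lower bound: separation from convexity

Moving away from a density with less information must increase the information.

**Proposition 4.3.** *If $\epsilon>0$ and both $k$ and $f_1=f_0+\epsilon(f_0-k)$ are densities on $[-1,1]$, then*

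$$
\mathcal I_t(f_1)-\mathcal I_t(f_0)\ge\epsilon\big(\mathcal I_t(f_0)-\mathcal I_t(k)\big).
$$

The density $k$ need not belong to $\mathcal F_\alpha$. For the taper (3), the crude bounds $\mathcal I_t(f_0)\gtrsim1/\sigma$ and $\mathcal I_t(k)\lesssim1/\rho$ already give the sharp separation.

For Theorem 3.2 we use convexity through a supporting linear function: $M_t(f)\le\int R_\gamma f$, with equality at $f_0$. The separation then follows because $R_\gamma$ is not constant on $[-1,1]$.

# Appendices

## A. Proofs: upper bound

*Proof of Proposition 4.1.* For each $|a|\le b$, the two linear expressions differ by at most $2b|\tilde v-v|+b^2|\tilde u-u|$. Hence so do their maxima. $\square$

*Proof of Proposition 4.2.* Let $q=P*\varphi_t$, so that $q'(x)=t^{-1}\int(\mu-x)\varphi_t(x-\mu)P(d\mu)$. With $a=(m-x)/t$,

$$
2aq'(x)-a^2q(x)=\frac1{t^2}\int\big[(\mu-x)^2-(\mu-m)^2\big]\varphi_t(x-\mu)\,P(d\mu).
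$$

The maximum over $m$ is attained at $m=\int\mu\,\varphi_t(x-\mu)P(d\mu)/q(x)\in[-1,1]$, and by (1) it equals $q'(x)^2/q(x)$. Now integrate in $x$, using $\int(\mu-x)^2\varphi_t(x-\mu)\,dx=t$. $\square$

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *If $f\in\mathcal F_\alpha$ and $t\le1$, then $|p'|\le Bp$.*

*Proof.* On $(-1,1)$ we have $0\le f\le L$ and $|f'|\le3L$. The derivative bound is immediate if $\ell\ge2$. If $\ell=1$, the mean value theorem on $[-\frac12,\frac12]$ gives a point where $|f'|\le L$, and the oscillation of $f'$ is at most $2L$. Thus $f$ is Lipschitz on $(-1,1)$. Reading $f(\pm1)$ as one-sided limits and integrating by parts,

$$
p'(x)=f(-1)\varphi_t(x+1)-f(1)\varphi_t(x-1)+\int_{-1}^1f'(\mu)\varphi_t(x-\mu)\,d\mu. \tag{6}
$$

Put $w(x)=\int_{-1}^1\varphi_t(x-\mu)\,d\mu$. Then $p\ge c_dw$ and $|p'|\le2L\varphi_1(z)/\sigma+3Lw$. Since $w$ is even and $\sigma\le1$, Jensen's inequality gives

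$$
\begin{aligned}
w(x)&\ge\int_{1-2\sigma}^1\varphi_t(|x|-\mu)\,d\mu=\varphi_1(z)\int_0^2e^{-zv-v^2/2}\,dv\\
&\ge2\varphi_1(z)e^{-z-2/3}\ge\varphi_1(z)e^{-z}.
\end{aligned}\tag{7}
$$

Therefore $|p'|\le3L(1+e^z/\sigma)w\le Bp$. $\square$

**Proposition A.2.** *Let $f\in\mathcal F_\alpha$ and $t\le1$. Suppose that estimators $\hat u,\hat v$ satisfy*

$$
E|\hat u(x)-p(x)|+\sigma E|\hat v(x)-p'(x)|\lesssim\delta e^{-3z_+}\quad\text{for all }x. \tag{8}
$$

*Then $E\big|\int\Upsilon_B(\hat u,\hat v)\,dx-\mathcal I_t(f)\big|\lesssim\delta/\sigma$.*

*Proof.* By Lemma A.1, $\mathcal I_t(f)=\int\Upsilon_B(p,p')\,dx$. Proposition 4.1 therefore bounds the risk by a constant times

$$
\delta\int\Big(\frac B\sigma+B^2\Big)e^{-3z_+}\,dx\lesssim\delta\int\Big(\frac{e^{-3z_+}}{\sigma}+\frac{e^{-|z|}}{\sigma^2}\Big)dx\le\frac{7\delta}{\sigma}.
$$

The first step uses $\sigma\le1$ and $(e^z+e^{2z})e^{-3z_+}\le2e^{-|z|}$. The second uses $\int e^{-3z_+}dx\le3$ and $\int e^{-|z|}dx\le4\sigma$. $\square$

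*Proof of Theorem 2.1.* We verify (8) for $(\widehat p,\widehat p\,')$ with $\delta=(n(\sigma\vee h))^{-1/2}$. Fix $x$ and $j\in\{0,1\}$, and let $H(\mu)=\sigma^j\varphi_t^{(j)}(x-\mu)$. We have $|H(\mu)|\lesssim\sigma^{-1}e^{-3|x-\mu|/\sigma}$, and $|x-\mu|\ge\sigma z_+$ for $|\mu|\le1$. Hence

$$
\|H\|_{L^1[-1,1]}\lesssim e^{-3z_+},\qquad\|H\|_{L^2[-1,1]}\lesssim\sigma^{-1/2}e^{-3z_+}. \tag{9}
$$

If $\sigma>h$, the variance of a sample mean gives

$$
\sigma^jE|\widehat p^{(j)}(x)-p^{(j)}(x)|\le\sqrt{C_d/n}\;\|H\|_{L^2[-1,1]}\lesssim(n\sigma)^{-1/2}e^{-3z_+}.
$$

Now let $\sigma\le h$. For $|\mu|<1$ we have $E\hat f(\mu)=\int_0^1K(v)f(\mu\pm hv)\,dv$, and $\mu\pm hv\in(-1,1)$ for $0\le v<1$. The Hölder condition and the vanishing moments of $K$ bound the bias by $L\|K\|_1h^\alpha$. The variance is at most $C_d\|K\|_2^2/(nh)$. So $E|\hat f(\mu)-f(\mu)|\lesssim(nh)^{-1/2}$, and

$$
\sigma^jE|\widehat p^{(j)}(x)-p^{(j)}(x)|\le\int_{-1}^1|H|\,E|\hat f-f|\,d\mu\lesssim(nh)^{-1/2}e^{-3z_+}.
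$$

Proposition A.2 completes the proof. $\square$

### A.2. Proof of Theorem 2.2

For $j=0,1,2$, let $N_j(x)=\int\mu^j\varphi_t(x-\mu)f(\mu)\,d\mu$, and let $\widehat N_j(x)$ be the corresponding sample mean. By Proposition 4.2,

$$
M_t(f)=\int\min_{|m|\le1}\,(N_2-2mN_1+m^2N_0)\,dx,
$$

and the same holds for $M_t(P_n)$ with $\widehat N_j$ in place of $N_j$. Comparing the minima,

$$
t^2|\mathcal I_t(P_n)-\mathcal I_t(f)|\le\int\Big(|\widehat N_2-N_2|+2|\widehat N_1-N_1|+|\widehat N_0-N_0|\Big)dx. \tag{10}
$$

The variance bound gives $E|\widehat N_j(x)-N_j(x)|\le n^{-1/2}\sup_{|\mu|\le1}\varphi_t(x-\mu)$. This supremum integrates to $1+2/\sqrt{2\pi t}\le1+t^{-1/2}$, which proves the theorem. $\square$

## B. Proofs: lower bound

*Proof of Proposition 4.3.* By (1) and the linearity of convolution, $\mathcal I_t$ is convex. It is finite by Proposition 4.2. Since $f_0=(f_1+\epsilon k)/(1+\epsilon)$, we obtain $(1+\epsilon)\mathcal I_t(f_0)\le\mathcal I_t(f_1)+\epsilon\,\mathcal I_t(k)$, which is the claim. $\square$

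Both theorems use the following form of Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Set

$$
\eta=\min\{\tfrac14,\ \tfrac12-c_d,\ C_d-\tfrac12,\ L-\tfrac12\}>0.
$$

**Lemma B.1.** *Let $h\le\rho\le1$ and $G>0$. Suppose that $g$ is smooth on $[-1,1]$, vanishes elsewhere, and satisfies*

$$
\int g=0,\qquad\int g^2\le G^2\rho,\qquad\sup_{(-1,1)}|g^{(j)}|\le G\rho^{-j}\quad(0\le j\le\ell+1). \tag{11}
$$

*Put $\epsilon=\eta/(G\sqrt{n\rho})$. Then $f_1=f_0+\epsilon g$ belongs to $\mathcal F_\alpha$, and $\mathcal R_n(t)\ge\frac38|\mathcal I_t(f_1)-\mathcal I_t(f_0)|$.*

*Proof.* Since $\rho\ge h$, we have $(n\rho)^{-1/2}\le\rho^\alpha$. Thus $|\epsilon g^{(j)}|\le\eta\rho^{\alpha-j}$, which is at most $\eta$ for $j\le\ell$. Over a distance $d$, the function $\epsilon g^{(\ell)}$ changes by at most

$$
\eta\rho^{\alpha-\ell}\min(2,d/\rho)\le2\eta\,d^{\alpha-\ell}\le L\,d^{\alpha-\ell}.
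$$

The choice of $\eta$ now gives $f_1\in\mathcal F_\alpha$.

Next, $\mathrm{KL}(f_1\|f_0)\le\chi^2(f_1\|f_0)=2\epsilon^2\int g^2\le1/(8n)$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the laws of the two samples are at total variation distance at most $\frac14$. For any estimator, the triangle inequality gives

$$
\sum_{i=0}^1E_{f_i}\big|\widehat{\mathcal I}_t-\mathcal I_t(f_i)\big|\ge|\mathcal I_t(f_1)-\mathcal I_t(f_0)|\int f_0^{\otimes n}\wedge f_1^{\otimes n}\ge\tfrac34|\mathcal I_t(f_1)-\mathcal I_t(f_0)|.\qquad\square
$$

### B.1. Proof of Theorem 3.1

Let $D=8\int(\theta')^2\ge16$ and $t_0=(12D)^{-2}$. For $t\le t_0$, take $\rho=(12D\sigma)\vee h\le1$ in (3).

The density $p_0=f_0*\varphi_t$ satisfies $p_0\le\frac12$ and $p_0'(x)=\frac12(\varphi_t(x+1)-\varphi_t(x-1))$. Since $t\le1$,

$$
\mathcal I_t(f_0)\ge2\int(p_0')^2=\varphi_{2t}(0)-\varphi_{2t}(2)=\frac{1-e^{-1/t}}{2\sqrt\pi\,\sigma}\ge\frac1{6\sigma}.
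$$

The function $r=\sqrt k$ is smooth on $\mathbb R$ and compactly supported, and $k'=2rr'$. By Cauchy–Schwarz, $(k'*\varphi_t)^2\le4\,(k*\varphi_t)\,((r')^2*\varphi_t)$. Hence

$$
\mathcal I_t(k)\le4\int(r')^2=\frac{D}{\kappa\rho}\le\frac1{12\sigma}.
$$

It remains to check (11) for $g=f_0-k$. This function has integral zero and satisfies $|g|\le\frac12$. By the chain rule, $|g^{(j)}|\lesssim\rho^{-j}$ on $(-1,1)$ for $j\le\ell+1$. On $|\mu|\le1-\rho/2$ we have $|g|=1/\kappa-1/2\le\rho/2$, so $\int g^2\le\rho/4+\rho^2/2\le\rho$. Thus (11) holds with a constant $G$ depending only on $\alpha$. Lemma B.1 and Proposition 4.3 give

$$
\mathcal R_n(t)\ge\frac38\,\epsilon\,\big(\mathcal I_t(f_0)-\mathcal I_t(k)\big)\ge\frac{\epsilon}{32\sigma}\asymp\frac1{\sigma\sqrt{n(\sigma\vee h)}}.\qquad\square
$$

### B.2. Proof of Theorem 3.2

The function $m_\gamma(y)$ in (4) is jointly continuous and satisfies $|m_\gamma|\le1$. Allow $\mu$ to be complex in the definition of $R_\gamma(\mu)$. For $(\gamma,\mu)$ in a compact subset of $[0,\infty)\times\mathbb C$, the integrand is bounded in modulus by $Ce^{-y^2/2+C|y|}$ for some $C$. Therefore $R_\gamma(\mu)$ is jointly continuous, and it is entire in $\mu$.

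For real $\mu>1$ we have $R_\gamma(\mu)\ge(\mu-1)^2$, so $R_\gamma$ is not constant. By the identity theorem, it is not constant on $[-1,1]$ either. The function $g_\gamma$ in (5) therefore has $\int g_\gamma^2>0$ for every $\gamma\ge0$, including $\gamma=0$, where $R_0(\mu)=\mu^2$. By continuity,

$$
\lambda:=\min_{0\le\gamma\le c^{-1/2}}\int g_\gamma^2>0.
$$

Moreover $\int g_\gamma=0$, and $R_\gamma(\mu)$ is bounded on $\{0\le\gamma\le c^{-1/2},\ \mu\in\mathbb C,\ |\mu|\le2\}$. By Cauchy's estimates, all these $g_\gamma$ satisfy (11) with $\rho=1$ and a common constant $G=G(\alpha,c)$.

Now let $t\ge c$ and $\gamma=t^{-1/2}$. Choose $m=m_\gamma(\gamma x)$ in the definition of $M_t$ and substitute $y=\gamma x$. This shows that $M_t(f)\le\int R_\gamma f$ for every density $f$ on $[-1,1]$. Equality holds for $f_0$, whose posterior mean is $m_\gamma(\gamma x)$. With $\epsilon=\eta/(G\sqrt n)$, Proposition 4.2 yields

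$$
\mathcal I_t(f_0+\epsilon g_\gamma)-\mathcal I_t(f_0)\ge-\frac{\epsilon}{t^2}\int R_\gamma g_\gamma=\frac{\epsilon}{t^2}\int g_\gamma^2\ge\frac{\eta\lambda}{G\sqrt n\,t^2}.
$$

Lemma B.1 completes the proof of Theorem 3.2, and hence of Theorem 1.1. $\square$

## C. The original truncated estimators

This appendix is not needed for Theorem 1.1. It recovers Theorems 2.1–2.3 of Kotekal (2025) for the estimators defined there. Each truncation in that paper projects a preliminary estimate onto an interval containing its target, so it cannot increase the pointwise error. As there, the constant $L$ in the truncation levels is understood to bound $|f'|$.

**High and low noise.** The estimators have the form $\int\tilde v^2/\tilde u$, where truncation ensures $\tilde u\ge c_dw$ and $|\tilde v|\lesssim w+\varphi_1(z)/\sigma$. By (7), $|\tilde v|\le B\tilde u$ if the constant $A$ is large enough. The estimators then equal $\int\Upsilon_B(\tilde u,\tilde v)$, so Proposition A.2 applies.

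- For the empirical estimates, Appendix A.1 gives (8) with $\delta=(n\sigma)^{-1/2}$, by a calculation valid for all $\sigma\le1$. The risk is $\lesssim n^{-1/2}t^{-3/4}$.
- The low noise estimates are $\hat f*\varphi_t$ and the right side of (6), formed from estimators of $f$ and $f'$ that are assumed there to have pointwise errors $O(h^\alpha)$ and $O(h^{\alpha-1})$. By (9) and $\varphi_1(z)\lesssim e^{-3z_+}$, condition (8) holds with $\delta=h^\alpha+\sigma h^{\alpha-1}$. The risk is $\lesssim h^\alpha/\sqrt t+h^{\alpha-1}$.

**Very high noise.** The estimator is

$$
\frac1t-\frac1{t^2}\int\Big(\widehat N_2-\frac{\tilde N_1^2}{\tilde N_0}\Big)dx,
$$

where the truncations $\tilde N_0,\tilde N_1$ of $\widehat N_0,\widehat N_1$ satisfy $|\tilde N_1|\le b\tilde N_0$ with $b=C_d/c_d>1$. The integrand equals $\min_{|m|\le b}(\widehat N_2-2m\tilde N_1+m^2\tilde N_0)$. Thus (10) holds for this estimator with coefficients $1,2b,b^2$ in place of $1,2,1$, and its risk is at most $(1+b)^2(1+t^{-1/2})/(\sqrt n\,t^2)$.
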